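# Thresholds as Truth Values: A Short Proof that Threshold Selection is NP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cotta, Sloper, and Moscato proved that (α, β)-THRESHOLD SELECTION is NP-complete by a reduction from a modified VERTEX COVER problem. We give a shorter proof that involves no counting: the sign matrix of a CNF formula, together with one zero row, is already an equivalent instance with α = 1 and β = 0. Padding extends the result to every fixed α ≥ 1 and β ≥ 0. A separate short argument covers 0/1 matrices when β is part of the input.

## 1 Introduction

Combinatorial methods for feature selection often require binary data, whereas measurements such as gene-expression levels are numerical. One remedy is to choose a threshold for each feature and record only whether a measurement exceeds it. Afterwards, samples from different classes should still look different, and samples from the same class should look alike. Cotta, Sloper, and Moscato [1] formalized this task as follows.

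**(α, β)-THRESHOLD SELECTION**

- **Input:** A numerical matrix $M$ with $n$ columns, a class $t[i]\in\mathbb N$ for each row $i$, and integers $\alpha,\beta\ge 0$.
- **Question:** Are there thresholds $\theta_1,\dots,\theta_n\in\mathbb R$ such that, once each entry $M_{i,j}$ is replaced by 1 if $M_{i,j}>\theta_j$ and by 0 otherwise,
  1. any two rows of different classes disagree in at least $\alpha$ columns, and
  2. any two rows of the same class agree in at least $\beta$ columns?

As usual, the entries are finitely encoded and can be compared in polynomial time; for example, they are rationals written in binary.

The main theorem of [1] (Theorem 3 there) states that this problem is NP-complete. Its proof, the only earlier one we know, starts from VERTEX COVER restricted to graphs with no cover of size below 3. Edges become rows, and a zero row forces them to be covered. To bound the size of the cover by $k$, the proof adds an all-ones row and sets $\beta=n-k$. That row must in turn be distinguished from every edge row, which is why the restriction on the graph is needed.

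The size bound, the all-ones row, the restriction, and all reasoning about condition 2 can be dispensed with. A threshold can separate $0$ from $+1$, or $0$ from $-1$, but it cannot do both, so it already behaves as a Boolean variable. Sect. 2 turns this observation into a complete proof, whose only external ingredient is the NP-hardness of SATISFIABILITY. Sect. 3 treats two restricted versions and is not needed for the main theorem.

We keep from [1] the device of comparing one row per constraint with a single reference row. It is familiar from earlier hardness proofs in learning, such as those of Haussler [2] and of Davies and Russell [3]. The sign matrix of a formula is also standard. Related hardness results concern minimizing the total number of thresholds when a feature may receive several [4, 5]. In the present problem, each feature receives exactly one.

## 2 The Complexity of Threshold Selection

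**Theorem 1.** *(α, β)-THRESHOLD SELECTION is NP-complete. It remains so with two classes, entries in $\{-1,0,1\}$, $\alpha=1$, and $\beta=0$.*

*Proof.* For membership in NP, take the resulting binary matrix as the certificate. It arises from thresholds exactly when, in each column, every entry replaced by 1 exceeds every entry replaced by 0. This property and conditions 1 and 2 can be checked in polynomial time.

For hardness, we reduce from the following NP-complete problem [6, 7].

**SATISFIABILITY**

- **Input:** Clauses $C_1,\dots,C_m$ over Boolean variables $x_1,\dots,x_n$.
- **Question:** Is there a truth assignment under which every clause contains a true literal?

Discard any clause that contains both a variable and its negation, since it is always satisfied. For each clause $C_i$, create a row of class 1 with entries

$$
M_{i,j}=\begin{cases}
+1 & \text{if } x_j\in C_i,\\
-1 & \text{if } \neg x_j\in C_i,\\
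\phantom{+}0 & \text{otherwise.}
\end{cases}
$$

Add one zero row of class 0, and set $\alpha=1$ and $\beta=0$. This takes polynomial time. The only requirement on the thresholds is that every clause row disagree with the zero row in some column.

(⇒) Given a satisfying assignment, let $\theta_j=\frac12$ if $x_j$ is true and $\theta_j=-\frac12$ otherwise. Each clause $C_i$ has a true literal, say on the variable $x_j$. Then $\theta_j$ lies strictly between $0$ and $M_{i,j}$, so row $i$ disagrees with the zero row in column $j$.

(⇐) Given valid thresholds, make $x_j$ true exactly when $\theta_j\ge0$. Each clause row $i$ disagrees with the zero row in some column $j$, which means that

$$
M_{i,j}>\theta_j\ge 0\qquad\text{or}\qquad M_{i,j}\le\theta_j<0 .
$$

In the first case $x_j\in C_i$ and $x_j$ is true. In the second, $\neg x_j\in C_i$ and $x_j$ is false. Either way, $C_i$ is satisfied. □

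## 3 Fixed Parameters and Binary Data

In the reduction of [1], β depends on the input graph. Theorem 1 has no such dependence, so it also settles the version in which α and β are prescribed constants.

**Corollary 1.** *For every fixed $\alpha\ge1$ and $\beta\ge0$, (α, β)-THRESHOLD SELECTION is NP-complete, even with two classes and entries in $\{-1,0,1\}$.*

*Proof.* Append to the matrix above $\beta$ zero columns and $\alpha-1$ copies of the column of class labels. The zero columns guarantee condition 2. The label columns supply at most $\alpha-1$ disagreements between a clause row and the zero row, and exactly $\alpha-1$ when their thresholds are $\frac12$. Hence the new instance is solvable exactly when the original columns can supply at least one disagreement for every clause row, that is, when the formula is satisfiable. □

The case $\alpha=0$ is trivial, since it is then optimal to make every column constant.

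The instances built in [1] have only 0/1 entries, although the theorem there does not state this. That refinement also has a short proof. We reuse the idea of [1] that two complementary rows count the constant columns. Placing both rows in the class of the edges removes the need for a lower bound on the size of the cover.

**Theorem 2.** *With β part of the input, (α, β)-THRESHOLD SELECTION is NP-complete for 0/1 matrices, two classes, and $\alpha=1$.*

*Proof.* Membership in NP was shown above. We reduce from INDEPENDENT SET, which asks whether a graph $(V,E)$ has at least $k$ pairwise nonadjacent vertices. This problem is NP-complete, being CLIQUE [7] in the complement graph. We may assume $E\neq\emptyset$.

Index the columns by $V\cup\{z\}$, where $z$ is a new element. Class 1 consists of the indicator vectors of the edges, of $V$, and of $\{z\}$. Class 0 consists of one zero row. Set $\alpha=1$ and $\beta=k$.

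A threshold either leaves a column unchanged or makes it constant, and the set $I$ of columns made constant can be chosen freely. All rows agree on $I$, and the rows of $V$ and $\{z\}$ agree nowhere else. Thus condition 2 says that $|I|\ge k$. Condition 1 says that $I$ contains neither an edge, nor $\{z\}$, nor all of $V$. Since $E\ne\emptyset$, this means precisely that $I$ is an independent subset of $V$. □

Unless P = NP, one cannot have both 0/1 entries and fixed β in a hardness result. If a solution for a 0/1 matrix alters more than β columns, restore all but β of them. No disagreement is lost, and the β columns that remain altered are constant, so they guarantee condition 2. It therefore suffices to try the at most $(n+1)^\beta$ ways of altering at most β columns, which takes polynomial time for fixed β.

## 4 Conclusions

The NP-completeness of threshold selection follows from reading the sign of each threshold as a truth value. The proof also locates the difficulty: merely keeping one sample distinguishable from all the others is NP-hard, before any robustness is demanded. For fixed $\alpha\ge1$ and $\beta\ge0$, three measurement levels suffice for hardness, whereas 0/1 data can be handled in polynomial time.

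## References

1. Cotta, C., Sloper, C., Moscato, P.: Evolutionary search of thresholds for robust feature set selection: Application to the analysis of microarray data. In: *Applications of Evolutionary Computing*. Lecture Notes in Computer Science 3005, Springer (2004) 21–30
2. Haussler, D.: Quantifying inductive bias: AI learning algorithms and Valiant's learning framework. *Artificial Intelligence* **36** (1988) 177–221
3. Davies, S., Russell, S.: NP-completeness of searches for smallest possible feature sets. In: *AAAI Symposium on Intelligent Relevance*, AAAI Press (1994) 41–43
4. Boros, E., Hammer, P.L., Ibaraki, T., Kogan, A.: Logical analysis of numerical data. *Mathematical Programming* **79** (1997) 163–190
5. Chlebus, B.S., Nguyen, S.H.: On finding optimal discretizations for two attributes. In: *Rough Sets and Current Trends in Computing*. Lecture Notes in Computer Science 1424, Springer (1998) 537–544
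6. Cook, S.A.: The complexity of theorem-proving procedures. In: *Proceedings of the Third Annual ACM Symposium on Theory of Computing* (1971) 151–158
7. Karp, R.M.: Reducibility among combinatorial problems. In: *Complexity of Computer Computations*, Plenum Press (1972) 85–103
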